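# Three Slopes in Every Dimension: Identifying Generic Force Laws with Constant Damping from Video

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder trained on video to obey a damped second-order law recovers a scalar state, up to an affine map, once every state is seen at three velocities. With $n$ coupled degrees of freedom, the same argument needs $(n+1)(n+2)/2$ velocities. We prove that for a damped Newtonian system with constant mass matrix and generic potential, any three distinct velocities per state suffice, in every dimension $n\ge2$. The encoder may be any smooth function of the state, and the learned law may have any smooth force field and any constant damping matrix. Generic means that the potential solves a certain algebraic PDE on no open set. We prove that this PDE exists but do not compute it. Two velocities suffice if the learned force is a gradient and the encoder is locally invertible, and $n+3$ suffice if the learned damping may depend on the state. All three numbers are optimal. For every analytic potential, including coupled linear oscillators, we obtain sharp counts for generic analytic families of trajectories. We also bound the error of smooth models fitted to finitely many noiseless frames from smooth families.

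## 1. Introduction

A video model that predicts well need not have found the law behind the motion. One way to ask for the law directly is to encode each frame and require the latent curve to solve a differential equation (Garcia et al., 2025). Without a decoder, only this equation ties the latent to the physical state. A distorted state paired with the wrong equation may fit every clip.

Wang et al. (2026a) found a condition that excludes this for a scalar linear oscillator: each state should be passed at three different velocities. The residual of the learned equation is quadratic in the velocity, so three roots make it vanish. Their first open problem is to extend this condition to coupled systems.

In higher dimension the argument becomes expensive, because a quadratic in $n$ variables has $(n+1)(n+2)/2$ coefficients. Ten degrees of freedom would require 66 velocities at every state, lying on no common quadric. This raises the question:

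> *How many velocities per state does a coupled system actually need?*

We show that the count depends on what the learner assumes about the law, and that it need not grow with $n$. The velocities at neighboring states are linked by the equation of motion. The coefficients of the residual at neighboring states come from a single encoder. Interpolation at one state uses neither fact.

**Contributions.** We assume $n\ge2$, a constant mass matrix, analytic true damping, and an encoder that is a smooth function of the state.

1. For damped systems with a generic potential, we find the exact number of velocities that guarantees identification. It is $2$, $3$ or $n+3$, according to the model class in Table 1. The velocities need only be distinct (Thms. 4.2 and 4.6).
2. For every analytic potential, we prove sharp counts for generic analytic families of trajectories. In particular, two such families identify any coupled linear oscillator among non-collapsed linear models (Thms. 4.5 and 4.6).
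3. For finitely many noiseless frames from smooth families in a damped system, we bound the errors of both the encoder and the law, given bounds on their derivatives (Thm. 4.7).

## 2. Related Work

**Decoder-free identifiability.** The coverage condition and the residual polynomial come from Wang et al. (2026a). Wang et al. (2026b) treat nonlinear scalar laws. For $z''+a(z)z'+b(z)=0$ they prove that three slopes suffice and two do not, and they give a stability estimate. Both papers concern one degree of freedom and argue one state at a time. Pointwise rank conditions that grow with the dimension are also standard in nonlinear ICA (Hyvärinen et al., 2019).

**Unknown sensors and families of orbits.** Lindenbaum et al. (2021) estimate ODE parameters through an unknown observation map. Yuan and Liu (2026) reduce law recovery over compact classes to pairwise distinguishability by experiments. Szebehely's inverse problem asks for a potential that generates a prescribed family of orbits in known coordinates (Sarlet et al., 2016).

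**Generic rigidity and differential algebra.** Generic mechanical systems are known to lack special structure. They have no non-equilibrium orbit conserving a given nondegenerate function (Schmah and Stoica, 2005), and generic metrics have no nontrivial polynomial integrals (Kruglikov and Matveev, 2016). In our problem, the encoder and whole families of trajectories may all be chosen after the potential.

We borrow the use of Kähler differentials for independence proofs from Ax (1971), and their module structure from Johnson (1969). DeVilbiss and Freitag (2023) study generic ODEs by linearization, and Ljung and Glad (1994) apply differential elimination to identifiability. Our new ingredient is that distinct trajectory families of a generic damped system are automatically algebraically independent (Lemmas B.1 and B.3).

## 3. Problem setting

**ODE model.** Let $n\ge2$ and let $U\subset\mathbb R^n$ be open and connected. The state obeys
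$$z''+C(z)z'+\nabla V(z)=0,\tag{1}$$
where $V\in C^\infty(U)$ and $C:U\to\mathbb R^{n\times n}$ is real-analytic. A constant mass matrix has been absorbed into the coordinates. The law is *damped* if $C+C^\top\not\equiv0$, and *undamped* otherwise.

**Video and encoder.** A dataset is any collection of clips, each showing a solution of (1) in $U$ on an open time interval. A shared encoder maps frames to latents $\hat z(t)=E_\phi(\boldsymbol x(t))\in\mathbb R^n$. We use a smooth vector form of the standing assumption of Wang et al. (2026a).

**Definition 3.1 (State consistency).** There is one map $f\in C^\infty(U,\mathbb R^n)$ such that $\hat z(t)=f(z(t))$ in all clips.

**Latent law.** A *model* is a triple $(f,B,G)$, with $B$ and $G$ smooth on an open set containing $f(U)$. It *fits* the dataset if every clip satisfies
$$\hat z''+B(\hat z)\hat z'+G(\hat z)=0.\tag{2}$$

**Table 1.** Model classes and their coverage numbers.

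| Class | Restriction on the model | $m$ | Sufficiency |
|---|---|---|---|
| $\mathsf P$ (potential) | $B$ constant, $G=\nabla W$, $Df$ invertible everywhere | $2$ | Thm. 4.2 |
| $\mathsf F$ (free force) | $B$ constant | $3$ | Thms. 4.2, 4.5 |
| $\mathsf D$ (free damping) | none | $n+3$ | Thms. 4.2, 4.5 |
| $\mathsf L$ (library) | $B$ and $G$ polynomial, of any degree | $2$ | Thm. 4.5 |

**Residual.** Put $J=Df$. By the chain rule and (1), the left side of (2) equals $Q(z,z')$, where
$$Q(u,v)=D^2f(v,v)+\big(B(f)J-JC\big)v+G(f)-J\nabla V\tag{3}$$
and all coefficients are evaluated at $u$.

**Definition 3.2 (Correct model).** A model is *correct* if $Q\equiv0$ on $U\times\mathbb R^n$. Equivalently, for some constant $A$ and $b$,
$$f(u)=Au+b,\qquad B(f(u))A=AC(u),\qquad G(f(u))=A\nabla V(u).$$

A model is *non-collapsed* if its latents lie in no affine hyperplane. For a correct non-collapsed model, $A$ is invertible, so (2) is the true law written in affine coordinates.

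## 4. Main theoretical results

### 4.1 Identifiability from continuous-time clips

#### 4.1.1 Coverage in several dimensions

**Definition 4.1 ($m$-slope coverage).** Let $S(u)$ be the set of $v$ such that $(u,v)$ lies in the closure of the observed pairs $(z(t),z'(t))$. The dataset has *$m$-slope coverage* if $S(u)$ has at least $m$ elements for almost every $u\in U$. If the law is undamped, $v$ and $-v$ count as one element.

The velocities need not be in general position or depend continuously on $u$. Because of the closure, coverage can come from countably many clips or from one infinitely long recurrent clip.

#### 4.1.2 Generic potentials, arbitrary trajectories

**Theorem 4.2 (Identifiability in every dimension).** For every $n\ge2$ and every analytic $C$, there is a nonzero polynomial $\Theta[V]$ in finitely many derivatives of $V$, with coefficients analytic on $U$, that has the following property.

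Call $V$ *generic* if $\Theta[V]\ne0$ on a dense subset of $U$. Suppose that $V$ is generic and that one of the following holds:

1. the class is $\mathsf P$ and the dataset has $2$-slope coverage;
2. the class is $\mathsf F$, the law is damped, and the dataset has $3$-slope coverage;
3. the class is $\mathsf D$, the law is damped, and the dataset has $(n+3)$-slope coverage.

Then every model in the class that fits the dataset is correct. In case 1, $A$ is moreover a nonzero multiple of an orthogonal matrix.

The proof is in App. C.1. The exceptional potentials are fixed before the dataset and the model are chosen. Thus in case 2, a model that is right at three velocities per state is right at all velocities, however the clips were selected.

**Proposition 4.3 (Almost all potentials are generic).** Let $d$ be at least the order of $\Theta$. For every $V_0\in C^\infty(U)$, the potential $V_0+P$ is generic for Lebesgue-almost every polynomial $P$ of degree at most $d$.

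The proof is in App. C.2.

**Remark (Why three).** The following picture guides the proof. Add a short ripple with wave vector $\xi$ to the potential. A family of trajectories with velocity field $X$ responds in proportion to $\xi/(X\cdot\xi)$, so it resonates when it runs along the crests. Two families already determine how the encoder and the learned force must respond, and that response does not resonate where a third family does. The model therefore cannot follow the third family unless its residual vanishes identically.

#### 4.1.3 Arbitrary analytic potentials, generic trajectories

A particular potential, such as a quadratic one, may be exceptional. Genericity can then be placed on the data.

**Definition 4.4 (Streams).** A *stream* is a smooth vector field $X$ on $U$ whose integral curves solve (1), that is,
$$(X\cdot\partial)X+CX+\nabla V=0.\tag{4}$$
Suppose $0\in U$. Analytic streams $X_1,\dots,X_m$ are *generically launched* if the numbers $\partial^\beta X_i^a(0)$ with $\beta_n=0$ are algebraically independent over the field generated by the Taylor coefficients of $C$ and $V$ at $0$.

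These numbers describe the launch velocities on the hyperplane $u_n=0$. Take any analytic launch velocities and add independent uniform variables on $[-\epsilon,\epsilon]$ to their Taylor coefficients. The condition then holds almost surely, since it excludes countably many algebraic equations. For analytic $V$, the Cauchy–Kovalevskaya theorem supplies the streams near $0$.

**Theorem 4.5 (Every analytic law).** Let $V$ be analytic, with the law damped or undamped. Let the class be $\mathsf L$, $\mathsf F$ or $\mathsf D$, with $m=2$, $3$ or $n+3$ respectively. If the dataset contains the integral curves of $m$ generically launched streams on $U$, then every model in the class that fits it is correct.

The proof is in App. C.3. For $z''+Cz'+\Gamma z=0$, with $C$ constant and $\Gamma$ symmetric, two such streams determine $(C,\Gamma)$ up to simultaneous similarity among non-collapsed linear models. In particular, they determine all modal frequencies and decay rates.

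#### 4.1.4 One slope fewer fails

**Theorem 4.6 (Sharpness).** Let $V$ be analytic, fix a class, and take $m$ from Table 1. Let $X_1,\dots,X_{m-1}$ be analytic streams near $u_0$ whose values at $u_0$ satisfy:

- $X_1\ne0$, for $\mathsf P$ and $\mathsf L$;
- $X_1\ne\pm X_2$, for $\mathsf F$;
- all are distinct and the first $n+1$ are affinely independent, for $\mathsf D$.

Then on some ball around $u_0$, a model in the class fits all their integral curves with $f$ a non-affine diffeomorphism. In $\mathsf P$, $\mathsf L$ and $\mathsf F$, the damping $B$ can be any prescribed constant matrix.

The proof is in App. C.4. Generic analytic potentials exist by Prop. 4.3, so no number in Thm. 4.2 or Thm. 4.5 can be lowered.

### 4.2 Stability from finitely many frames

Exact coverage requires unlimited data. For sampled clips, put $\hat z_k=f(z(t_k))$ and use the centered residual
$$r_k=\frac{\hat z_{k+1}-2\hat z_k+\hat z_{k-1}}{\Delta t^2}+B(\hat z_k)\frac{\hat z_{k+1}-\hat z_{k-1}}{2\Delta t}+G(\hat z_k).$$

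**Theorem 4.7 (Finite-sample error).** Let $U$ be a ball, let the law be damped, and let $(f,B,G)$ belong to $\mathsf P$, $\mathsf F$ or $\mathsf D$, with $m$ as in Table 1. There are $s\in\mathbb N$ and $\kappa>0$, depending only on $n$ and $C$, for which the following holds.

Let $X_1,\dots,X_m$ be streams. Sample clips in $U$ along their integral curves so that, for each $i$, every point of $U$ is within distance $h$ of the state in an interior frame from stream $i$. Assume that all $|r_k|\le\varepsilon$. Let $M$ bound the $C^s(U)$ norms of $C,V,X_i,f,B\circ f,G\circ f$ and, in $\mathsf P$, of $W\circ f$.

Put $\pi=\prod_{i<j}|X_i-X_j|^2$, multiplied by $\det J$ in $\mathsf P$. Then at every point of $U$,
$$\big|\pi\,\Theta[V]\big|\,\Big(|D^2f|+|B(f)J-JC|+|G(f)-J\nabla V|\Big)\le c\,(\varepsilon+h+\Delta t^2)^{\kappa},$$
where $c$ depends only on $n,C,U$ and $M$.

The proof is in App. C.5. The bound is informative wherever $\pi\,\Theta[V]\ne0$. It controls the nonlinearity of the encoder, whose effect remains a separate error term in the statistical bound of Wang et al. (2026a).

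## 5. Examples

**Some genericity is necessary.** Take $V=\frac12\sum_a\omega_a^2z_a^2$ and $C=\gamma I$ with $\gamma>0$. Let all clips share one motion of $z_1$ with nonzero velocity, and let the other coordinates run through all their solutions. Every state in the resulting slab is seen at infinitely many velocities.

Now take $f=(\chi(z_1),z_2,\dots,z_n)$ for any diffeomorphism $\chi$. Since $\hat z_1$ is monotone, $\hat z_1''+\gamma\hat z_1'$ is a function of $\hat z_1$. This gives a fitting model in $\mathsf P$. Hence no finite count works for all potentials and all datasets at once.

**Damping is necessary in cases 2 and 3.** Take $C=0$, any $V$, and all trajectories of energy $e$ in a ball where $V<e$. The Lagrange–Jacobi identity reads
$$(|z|^2)''=4(e-V(z))-2z\cdot\nabla V(z).$$
Its right side depends only on $z$. For a small vector $a\neq0$, the non-affine diffeomorphism $f(z)=z+|z|^2a$ therefore gives a fitting model in $\mathsf F$, although each state is seen at a whole sphere of velocities.

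## 6. Conclusion

For generic potentials, a damped true law and constant learned damping, the three-slope condition of Wang et al. (2026a) identifies the dynamics in every dimension. Requiring a gradient force and a locally invertible encoder lowers the count to two. Allowing state-dependent learned damping raises it to $n+3$.

The polynomial $\Theta$ comes from a finiteness theorem. We give no explicit bound on its order or on the exponent $\kappa$, so Thm. 4.5 is the result to use for a specific analytic law. We also assume state consistency and smooth encoders. Pixel noise and state-dependent mass matrices are not treated.

## Appendix A. Algebraic tools

A *differential field* $K$ has characteristic zero and commuting derivations $\partial_1,\dots,\partial_n$. Its *constants* are the elements killed by all of them. Dot products are bilinear.

Let $\mathcal D$ be the ring of formal differential operators $\sum a_\alpha\partial^\alpha$ over $K$. The principal symbol of $L\in\mathcal D$ is the homogeneous polynomial $\sigma(L)\in K[\xi_1,\dots,\xi_n]$. We use four groups of standard facts.

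**(T1) Differentials** (Johnson, 1969). If $K'\subset K$ is a differential subfield, the space $\Omega_{K/K'}$ of Kähler differentials is a left $\mathcal D$-module with $\partial_a\,dx=d(\partial_ax)$. Elements of $K$ are algebraically independent over $K'$ exactly when their differentials are linearly independent over $K$.

**(T2) Characteristic varieties** (Hotta et al., 2008, App. D). A finite generating set of a $\mathcal D$-module $\mathcal M$ filters it by order. The support $\operatorname{Ch}\mathcal M\subset\operatorname{Spec}K[\xi]$ of the associated graded module does not depend on the generators. For a submodule $\mathcal N$,
$$\operatorname{Ch}\mathcal M=\operatorname{Ch}\mathcal N\cup\operatorname{Ch}(\mathcal M/\mathcal N).$$

**(T3) Fractions of operators** (McConnell and Robson, 1987, Chs. 1–2). The noetherian domain $\mathcal D$ has a division ring of fractions $\mathcal E$. For any left module $\mathcal M$, the kernel of $\mathcal M\to\mathcal E\otimes_{\mathcal D}\mathcal M$ consists of the elements killed by a nonzero operator.

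Set $\operatorname{ord}(L^{-1}R)=\operatorname{ord}R-\operatorname{ord}L$ and $\sigma(L^{-1}R)=\sigma(R)/\sigma(L)\in K(\xi)$. Passing to common denominators shows that these are well defined and that $\sigma$ is multiplicative. On elements of order at most $r$, let $\sigma_r$ equal $\sigma$ in order $r$ and zero in lower orders. This map is additive. The order of a vector is the largest order of its entries, and $\operatorname{ord}0=-\infty$.

**(T4) Differential ideals** (Kolchin, 1973). Derivations extend uniquely to algebraic field extensions. In a $\mathbb Q$-algebra, the minimal primes over an ideal stable under a derivation are also stable. In a differential polynomial ring in finitely many unknowns over a differential field, the radical of a differential ideal is a finite intersection of prime differential ideals (Ritt–Raudenbush).

## Appendix B. Free streams

Let $\Bbbk$ be the differential field generated over $\mathbb Q$ by the entries of $C$. Its elements are quotients of analytic functions on $U$.

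In this appendix, $K\supset\Bbbk$ is any differential field and $V\in K$. We write $\Bbbk\langle V\rangle$ for the differential subfield generated by $V$. A *stream in $K$* is a solution $X\in K^n$ of (4).

Put $\Omega=\Omega_{K/\Bbbk\langle V\rangle}$. Applying $d$ to (4) gives
$$(X\cdot\partial)\,dX+(DX+C)\,dX=0\quad\text{in }\Omega^n.\tag{5}$$
For a nonzero stream, let $p_X=X\cdot\xi$ and define
$$T_X=\{\omega\in\Omega: L\omega=0\text{ for some }L\ne0\text{ with }p_X\nmid\sigma(L)\},\qquad K_X=\{x\in K:dx\in T_X\}.$$
Call $X$ *free* if $X\ne0$ and $w\cdot dX\notin T_X$ for every nonzero $w\in K^n$.

### B.1 Free streams identify the model

**Lemma B.1.** Let $X$ be a nonzero stream in $K$.

(a) $K_X$ is a differential subfield containing $\Bbbk\langle V\rangle$ and all constants.

(b) Every stream not parallel to $X$ has its entries in $K_X$.

(c) If $X$ is free, its entries are algebraically independent over $K_X$.

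(d) Let $X$ be free and let $L$ be a scalar operator of order exactly two with coefficients in $K_X$. Suppose $f\in K^n$ and each entry of $Lf$ is a polynomial over $K_X$ in $f$ and $Df$. Then $f\in K_X^n$.

*Proof.* **Step 1 (closure properties).** The graded module of $\mathcal D\omega$ is $K[\xi]$ modulo the symbols of the operators that kill $\omega$. So $\omega\in T_X$ exactly when the prime $(p_X)$ is not in $\operatorname{Ch}(\mathcal D\omega)$. By (T2), $T_X$ is a submodule.

Next let $p_X\nmid\sigma(L)$ and $\operatorname{ord}R_{jl}<\operatorname{ord}L$. We claim that, for finitely many $\omega_j\in\Omega$,
$$L\omega_j+\textstyle\sum_lR_{jl}\omega_l\in T_X\ \text{ for all }j\quad\Longrightarrow\quad\omega_j\in T_X\ \text{ for all }j.\tag{6}$$
Let $\mathcal M$ be generated by the $\omega_j$, and let $\mathcal N$ be generated by the elements on the left. Then $(p_X)\notin\operatorname{Ch}\mathcal N$. Also $\sigma(L)$ kills the graded module of $\mathcal M/\mathcal N$, so $(p_X)\notin\operatorname{Ch}(\mathcal M/\mathcal N)$. Now (T2) gives (6).

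**Step 2 (parts a and b).** Since $T_X$ is a submodule, $K_X$ is a differential subfield containing $\Bbbk\langle V\rangle$. The differential of a constant is killed by $\partial_1$ and by $\partial_2$, and $p_X$ cannot divide both $\xi_1$ and $\xi_2$. This proves (a).

For a stream $Y$ not parallel to $X$, apply (6) with $L=Y\cdot\partial$ to equation (5) for $Y$. This proves (b).

**Step 3 (part c).** Suppose $P\in K_X[v]$ is nonzero and of least degree with $P(X)=0$. Applying $d$ gives $\nabla_vP(X)\cdot dX\in T_X$, so $\nabla_vP(X)=0$ by freeness. By minimality, all partial derivatives of $P$ are the zero polynomial. Then $P$ is a nonzero element of $K_X$, contradicting $P(X)=0$.

**Step 4 (part d).** Every linear factor of $\sigma(L)\in K_X[\xi]$ is proportional to one with coefficients algebraic over $K_X$. By (c), $X^1/X^2$ is transcendental over $K_X$, so $p_X\nmid\sigma(L)$.

Apply $d$ to the equations for $f$. The differentials of the coefficients lie in $T_X$, and the remaining terms have the form in (6) with $\omega_j=df^j$. ∎

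For $f,g\in K^n$ and $B\in K^{n\times n}$, put $J=Df$ and
$$Q(v)=D^2f(v,v)+(BJ-JC)v+g-J\nabla V.$$
Here $B$ and $g$ stand for $B\circ f$ and $G\circ f$ in (3). For a stream $X_i$ and $L_i=X_i\cdot\partial$, equation (4) gives
$$Q(X_i)=L_i^2f+BL_if+g.\tag{7}$$

**Lemma B.2.** Let $X_1,\dots,X_m$ be pairwise nonparallel free streams with $Q(X_i)=0$. Then $Q$ is the zero polynomial in each of these cases:

- ($\mathsf L$) $m=2$, and $B,g$ are polynomials in $f$ with constant coefficients;
- ($\mathsf F$) $m=3$, and $B$ is constant;
- ($\mathsf D$) $m=n+3$.

*Proof.* Put $X=X_m$. The other streams have entries in $K_X$ by Lemma B.1(b). Since $Q(X)=0$, it suffices by Lemma B.1(c) to show that $Q$ has coefficients in $K_X$.

**Case $\mathsf L$.** Apply Lemma B.1(d) to $L_1^2f=-BL_1f-g$. It puts the entries of $f$, and hence those of $B$ and $g$, in $K_X$.

**Case $\mathsf F$.** Subtracting two instances of (7) gives
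$$(L_1^2-L_2^2)f+B(L_1-L_2)f=0.\tag{8}$$
The symbol $p_{X_1}^2-p_{X_2}^2$ is nonzero, so $f\in K_X^n$ by Lemma B.1(d). Then (7) with $i=1$ gives $g\in K_X^n$.

**Case $\mathsf D$.** By Lemma B.1(b,c), the entries of each stream are algebraically independent over those of the others. In particular, $X_1,\dots,X_{n+1}$ are affinely independent. Write $X_{n+2}=\sum_{i\le n+1}\alpha_iX_i$ with $\alpha_i\in K_X$ and $\sum\alpha_i=1$. The equation $Q(X_{n+2})-\sum\alpha_iQ(X_i)=0$ becomes
$$\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_bf=0,\qquad \Sigma=X_{n+2}X_{n+2}^\top-\sum_{i\le n+1}\alpha_iX_iX_i^\top.\tag{9}$$

If $\Sigma=0$, then $P(X_{n+2})=\sum\alpha_iP(X_i)$ for every polynomial $P$ of degree at most two. Taking squares of barycentric coordinates gives $\alpha_i^2=\alpha_i$. Then $X_{n+2}$ equals one of $X_1,\dots,X_{n+1}$, which is excluded.

So $\Sigma\ne0$, and $f\in K_X^n$ by Lemma B.1(d). The affine map $v\mapsto Q(v)-D^2f(v,v)$ takes values in $K_X^n$ at $X_1,\dots,X_{n+1}$. Its coefficients therefore lie in $K_X$. ∎

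### B.2 All streams of a generic damped law are free

In the rest of this appendix, assume that the derivatives $\partial^\alpha V$, including $V$ itself, are algebraically independent over $\Bbbk$.

By (T1), no nonzero operator kills $dV\in\Omega_{K/\Bbbk}$. By (T3), there is a $\mathcal D$-linear map $\Omega_{K/\Bbbk}\to\mathcal E$ sending $dV$ to $1$. Composing it with $d$ gives an additive map $\delta:K\to\mathcal E$ with
$$\delta(xy)=x\,\delta y+y\,\delta x,\qquad\delta(\partial_ax)=\partial_a\,\delta x,\qquad\delta V=1,\qquad\delta|_{\Bbbk}=0.$$
The products on the right are taken in $\mathcal E$. The kernel of $\delta$ is a subfield. It contains all constants, because $\partial_1$ is invertible in $\mathcal E$. It also contains every element of $K$ algebraic over it, as one sees by applying $\delta$ to a minimal polynomial.

Every stream is nonzero, because $\nabla V\ne0$. Applying $\delta$ to (4) gives
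$$(X\cdot\partial)\,\delta X+(DX+C)\,\delta X=-(\partial_1,\dots,\partial_n)^\top.$$
The left side has order $1+\operatorname{ord}\delta X$. Comparing symbols yields
$$\operatorname{ord}\delta X=0,\qquad\sigma_0(\delta X)=-\xi/p_X.\tag{10}$$
Consequently, if a matrix $R$ over $K$ satisfies $R\,\delta X=0$, then $R\xi=0$, and so $R=0$. We call this *cancellation*.

**Lemma B.3.** Under this assumption on $V$, streams $X\ne\pm Y$ are not parallel. If $C+C^\top\ne0$, then distinct streams are not parallel and every stream is free.

*Proof.* **Step 1 (parallel streams).** If $Y=\lambda X$, then $\delta Y-\lambda\,\delta X=X\,\delta\lambda$. Thus $\operatorname{ord}\delta\lambda\le0$, and (10) gives
$$(\lambda-\lambda^{-1})\,\xi/p_X=X\,\sigma_0(\delta\lambda).$$
Since $n\ge2$, the vectors $\xi$ and $X$ are independent over $K(\xi)$. Hence $\lambda=\pm1$. If $\lambda=-1$, the two stream equations give $CX=0$. Then $C\,\delta X=0$, and $C=0$ by cancellation.

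**Step 2 (energy).** Assume now that $C+C^\top\ne0$. Then $X\cdot CX\ne0$. Otherwise, applying $\delta$ and cancelling would give $(C+C^\top)X=0$, and doing so again would give $C+C^\top=0$.

By (4), the energy $\mathcal H=\frac12X\cdot X+V$ satisfies $X\cdot\nabla\mathcal H=-X\cdot CX$. Applying $\delta$ gives
$$(X\cdot\partial)\,\delta\mathcal H=-y\cdot\delta X,\qquad y=\nabla\mathcal H+(C+C^\top)X.$$
We have $y\cdot X=X\cdot CX\ne0$, so $y\ne0$ and
$$\sigma(\delta\mathcal H)=(y\cdot\xi)/p_X^2.\tag{11}$$

**Step 3 (freeness).** Suppose $L(w\cdot dX)=0$ in $\Omega$, with $L\ne0$ and $w\ne0$. The kernel of $\Omega_{K/\Bbbk}\to\Omega$ is $\mathcal D\,dV$. Hence $L\,(w\cdot\delta X)\in\mathcal D$.

If $w$ is not parallel to $X$, put $e=w\cdot\delta X$. If $w=\lambda X$, put $e=w\cdot\delta X+\lambda=\lambda\,\delta\mathcal H$. In both cases $Le\in\mathcal D$, so $\sigma(L)\sigma(e)$ is a polynomial. By (10) or (11), $\sigma(e)$ has a pole along $p_X=0$. Therefore $p_X\mid\sigma(L)$, which proves $w\cdot dX\notin T_X$. ∎

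### B.3 Two streams for a gradient force

**Lemma B.4.** Keep the assumption on $V$ from B.2. Let $B$ be constant, let $J$ be invertible, and let $J^\top g=\nabla\psi$ for some $\psi\in K$. If $Q$ vanishes at two nonparallel streams $X_1,X_2$, then $Q=0$ and $J^\top J$ is a scalar matrix.

*Proof.* **Step 1 (the encoder is conformal).** Put $p_i=p_{X_i}$, $N=BJ-JC$ and $A_i=2D^2f(X_i,\cdot)+N$. Put also $q_0=g-J\nabla V$. Applying $\delta$ to $Q(X_i)=0$ gives
$$\sum_{a,b}X_i^aX_i^b\,\partial_a\partial_b\,\delta f+R_i\,\delta f+A_i\,\delta X_i+\delta q_0=0,\tag{12}$$
where $R_i$ is a matrix of operators of order at most one.

Subtract the two equations. Since $p_1^2\ne p_2^2$ and $\operatorname{ord}\delta X_i=0$, we get $\operatorname{ord}\delta f\le-2$. Then (12) gives $\operatorname{ord}\delta q_0\le0$. Hence $\delta g$ has order one and symbol $J\xi$.

Apply $\delta$ to $J^\top g=\nabla\psi$. The terms involving $\delta J$ have negative order, so $\operatorname{ord}\delta\psi=0$ and $J^\top J\xi=\sigma_0(\delta\psi)\,\xi$. As $\xi$ is a vector of indeterminates, $J^\top J=\rho I$ for some $\rho\in K$.

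**Step 2 ($\delta f=0$).** Suppose that $\delta f\ne0$ has order $r$, and put $\varphi=J^\top\sigma_r(\delta f)\ne0$. Applying $\delta$ and then $\sigma_{r+1}$ to $J^\top J=\rho I$ gives
$$\xi\varphi^\top+\varphi\xi^\top=\mu I$$
for some $\mu\in K(\xi)$. Evaluating both quadratic forms at $(-\xi_2,\xi_1,0,\dots,0)$ shows that $\mu=0$. The diagonal entries then give $\varphi=0$, a contradiction. Hence $\delta$ kills $f$, its derivatives and $N$.

**Step 3 (the Hessians are scalar).** Fix one component of $Q$, and write its nonconstant part as $v\cdot Hv+\nu\cdot v$ with $H$ symmetric. Put $a_i=2HX_i+\nu$. By (12) and (10),
$$(a_1\cdot\xi)/p_1=(a_2\cdot\xi)/p_2.$$
The forms $p_1$ and $p_2$ are coprime, so $a_i=\lambda X_i$ for a common $\lambda\in K$.

It follows that $(2H-\lambda I)(X_1-X_2)=0$. Thus $\lambda$ is an eigenvalue of $2H$, so it is algebraic over $\ker\delta$, and $\delta\lambda=0$. Apply $\delta$ to $(2H-\lambda I)X_1+\nu=0$ and cancel. This gives $2H=\lambda I$, and then $\nu=0$.

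**Step 4 (the Hessians vanish).** We now have $N=0$ and $\partial_a\partial_bf=0$ for $a\ne b$. Moreover, all $\partial_a^2f$ equal one vector $\Lambda$. Given $b$, choose $a\ne b$ and apply $\partial_a$ to $\partial_af\cdot\partial_bf=0$. The result is $\Lambda\cdot\partial_bf=0$. Since $J$ is invertible, $\Lambda=0$. So $Q$ does not depend on $v$, and $Q(X_1)=0$ gives $Q=0$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 4.2

**Step 1 (construction of $\Theta$).** Fix one of the three cases. Let $\mathcal R$ be the ring of differential polynomials over $\Bbbk$ in the entries of $V,f,B,g,X_1,\dots,X_m$, and also $\psi$ in class $\mathsf P$. Let $\mathfrak I$ be the differential ideal generated by:

- the stream equations (4) and the residuals $Q(X_i)$;
- the derivatives $\partial_aB$, in classes $\mathsf P$ and $\mathsf F$;
- the entries of $J^\top g-\nabla\psi$, in class $\mathsf P$.

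Call a zero of $\mathfrak I$ in a differential field over $\Bbbk$ *nondegenerate* if its streams are distinct (distinct up to sign in the undamped case) and, in $\mathsf P$, $\det J\ne0$. The *targets* are the coefficients of $Q$ and, in $\mathsf P$, the entries of $nJ^\top J-\operatorname{tr}(J^\top J)I$.

By (T4), $\sqrt{\mathfrak I}$ is a finite intersection of prime differential ideals $\mathfrak P_j$. From each $\mathfrak P_j$ that contains a nonzero differential polynomial in $V$ alone, choose one. Let $\Theta$ be their product. We claim:

> (∗) Every target vanishes at every nondegenerate zero of $\mathfrak I$ with $\Theta[V]\ne0$.

Such a zero annihilates some $\mathfrak P_j$. Since $\Theta[V]\ne0$, this $\mathfrak P_j$ contains no nonzero differential polynomial in $V$ alone. So in the fraction field of $\mathcal R/\mathfrak P_j$, the derivatives of $V$ are algebraically independent over $\Bbbk$. The images of the unknowns in this field form a nondegenerate zero, because they specialize to one. By Lemma B.3, followed by Lemma B.2 or B.4, every target lies in $\mathfrak P_j$. This proves (∗).

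In the damped case, applying (∗) in the fraction field of each $\mathcal R/\mathfrak P_j$ shows that $\pi\Theta q\in\sqrt{\mathfrak I}$ for every target $q$. Here $\pi$ is as in Thm. 4.7, with $|X|^2$ read as $X\cdot X$. Hence, for some $\ell\ge1$,
$$(\pi\Theta q)^\ell\in\mathfrak I\quad\text{for all targets }q.\tag{13}$$

Multiply the polynomials $\Theta$ of the applicable cases together. Then multiply by a common denominator, so that $\Theta$ and the finitely many identities expressing (13) have coefficients that are polynomials over $\mathbb Q$ in the derivatives of $C$. This fixes $\Theta$ in terms of $n$ and $C$, and preserves (∗) and (13).

**Step 2 (almost every state defines a differential field).** Fix a dataset and a fitting model. Let $\mathcal A\subset C^\infty(U)$ be the $\mathbb Q$-algebra generated by the entries of $C,V,f,B\circ f,g=G\circ f$ and all their derivatives. In $\mathsf P$, include $\psi=W\circ f$ as well. This algebra is countable.

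For each $x\in\mathcal A$, the set $\{x=0,\ \nabla x\ne0\}$ is a hypersurface, so it has measure zero. Call $u$ *typical* if it lies in none of these sets. For typical $u$, the prime ideal $\mathfrak p=\{x\in\mathcal A:x(u)=0\}$ is stable under every $\partial_a$. The fraction field $K_u$ of $\mathcal A/\mathfrak p$ is therefore a differential field. Evaluation at $u$ identifies it with a subfield of $\mathbb R$.

An analytic element of $\mathfrak p$ vanishes to infinite order at $u$, hence on all of $U$. Thus $\Bbbk\subset K_u$. Let $\bar K\subset\mathbb C$ be the algebraic closure of $K_u$, with the derivations extended by (T4).

**Step 3 (an invariant ideal).** Take a typical $u$ at which coverage holds and $\Theta[V](u)\ne0$. The derivation
$$\mathcal X=\sum_av^a\partial_a-(Cv+\nabla V)\cdot\nabla_v$$
acts on $\mathcal A[v]$ and on $\bar K[v]$. Along a clip it is the time derivative. So every $\mathcal X^jQ$ vanishes at all observed pairs and, by continuity, at $(u,v)$ for all $v\in S(u)$.

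The entries of all $\mathcal X^jQ$, $j\ge0$, generate an $\mathcal X$-stable ideal $\mathfrak a\subset\bar K[v]$ whose complex zeros include $S(u)$. Its minimal primes are stable by (T4). In the next two steps we construct $m$ streams, distinct in the required sense, at which $Q$ vanishes.

**Step 4 (finitely many zeros).** Suppose that $\mathfrak a$ is zero-dimensional. Then each $X\in S(u)$ lies in $\bar K^n$, and the maximal ideal $(v-X)$ is a minimal prime over $\mathfrak a$. Its stability says that
$$\mathcal X(v-X)=-Cv-\nabla V-(v\cdot\partial)X$$
vanishes at $v=X$. This is (4). So each element of $S(u)$ is a stream in $\bar K$, and coverage supplies $m$ of them.

**Step 5 (infinitely many zeros).** Otherwise, let $\mathfrak q$ be a minimal prime of positive dimension. Let $F$ be the fraction field of $\bar K[v]/\mathfrak q$, and let $X\in F^n$ be the image of $v$. The derivation $\mathcal X$ descends to $F$. It equals $X\cdot\partial$ on $\bar K$, and $\mathcal XX=-CX-\nabla V$. Renumber the coordinates so that $X^1,\dots,X^r$ is a transcendence basis of $F$ over $\bar K$, with $r\ge1$.

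Let $K_1\supset\bar K$ be any differential field. Adjoin indeterminates $y^j_\beta$, for $j\le r$ and multi-indices $\beta$ with $\beta_1=0$. Let $K_2$ be an algebraic closure of the resulting field. Embed $F$ in $K_2$ over $\bar K$ so that $X^j=y_0^j$ for $j\le r$.

Extend the derivations to $K_2$, first for $a\ge2$ and then for $a=1$, by
$$\partial_ay^j_\beta=y^j_{\beta+e_a},\qquad\partial_1y^j_\beta=\partial^\beta\Big[\frac1{X^1}\Big(\mathcal XX^j-\sum_{b\ge2}X^b\partial_bX^j\Big)\Big].$$
Their commutators vanish on $K_1$ and on the indeterminates, hence on $K_2$.

The derivations $X\cdot\partial$ and $\mathcal X$, viewed as maps $F\to K_2$, agree on $\bar K(X^1,\dots,X^r)$ and therefore on $F$. So $X$ is a stream in $K_2$, with $Q(X)=0$ and $X^1\notin K_1$. Repeating the construction $m$ times gives $m$ streams, no two of them equal or opposite.

**Step 6 (conclusion).** In both cases we have a nondegenerate zero of $\mathfrak I$ with $\Theta[V]\ne0$. By (∗), every target is zero in $K_u$, which means that it vanishes at $u$.

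The points allowed in Step 3 have full measure in the open dense set $\{\Theta[V]\ne0\}$. By continuity, the targets vanish on $U$. Hence the model is correct, and in $\mathsf P$ the invertible matrix $A$ has $A^\top A$ scalar. ∎

### C.2 Proof of Proposition 4.3

Some coefficient of $\Theta$ is a nonzero analytic function. Choose a countable dense set of points at which it does not vanish. At each such point $u$, the derivatives of $P$ up to order $d$ take arbitrary values. Hence $P\mapsto\Theta[V_0+P](u)$ is a nonzero polynomial in the coefficients of $P$. The union of these countably many zero sets has measure zero. ∎

### C.3 Proof of Theorem 4.5

**Step 1 (independence).** Form $K_u$ at a typical point as in C.1, Step 2. This time also include in $\mathcal A$ the streams and their derivatives and, in $\mathsf L$, the real coefficients of $B$ and $G$. The $X_i$ are streams in $K_u$, and $Q(X_i)=0$.

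We claim that the elements $\partial^\beta X_i^a$ with $\beta_n=0$ are algebraically independent over $\Bbbk\langle V\rangle$. Otherwise, clearing denominators gives a relation $\sum_jc_jM_j=0$. Here the $M_j$ are distinct monomials in these elements, and the $c_j$ are nonzero analytic functions, polynomial over $\mathbb Q$ in the derivatives of $C$ and $V$. The relation is analytic, so it holds on all of $U$.

Choose $\alpha$ of least length such that some $\partial^\alpha c_j(0)\ne0$. Applying $\partial^\alpha$ at $0$ gives $\sum_j\partial^\alpha c_j(0)M_j(0)=0$, contrary to Def. 4.4. This proves the claim. In particular, the streams are pairwise nonparallel and each $X_i^n\ne0$.

**Step 2 (freeness).** Fix $X=X_i$. Let $\Omega_r$ be the $K_u$-span of the $\partial^\alpha dX^a$ with $|\alpha|\le r$, and put $\Omega_{-1}=0$. By (5) and induction, $\Omega_r$ is spanned by the elements with $\alpha_n=0$. These are linearly independent by Step 1 and (T1).

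Let $L$ have order $r$. Write $\sigma(L)=q\,p_X+\rho$, where $\rho$ is homogeneous of degree $r$ and does not involve $\xi_n$. Equation (5) gives
$$L(w\cdot dX)\equiv\sum_aw_a\,\rho(\partial)\,dX^a\pmod{\Omega_{r-1}}.$$
If the left side vanishes and $w\ne0$, linear independence forces $\rho=0$. So $p_X\mid\sigma(L)$, and $X$ is free.

**Step 3 (conclusion).** Lemma B.2 gives $Q(u,\cdot)=0$ at every typical $u$. By continuity, $Q\equiv0$. ∎

### C.4 Proof of Theorem 4.6

**Step 1 (an equation for the encoder).** In $\mathsf P$ and $\mathsf L$, choose any constant $B$ and any polynomial $W$, and consider
$$L_1^2f+BL_1f+\nabla W(f)=0.$$
In $\mathsf F$, consider (8) with any constant $B$. In $\mathsf D$, consider (9).

Each is an analytic semilinear system whose principal part is a scalar second-order operator. Its symbol at $u_0$ is nonzero. For $\mathsf D$, this follows from the barycentric argument after (9), applied to the vectors $X_i(u_0)$.

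Choose a noncharacteristic hyperplane through $u_0$. Prescribe on it the Cauchy data of the map $u\mapsto u+|u-u_0|^2e_1$. The Cauchy–Kovalevskaya theorem gives a local solution with $Df(u_0)=I$. It is a diffeomorphism near $u_0$. Since $n\ge2$, its restriction to the hyperplane is not affine.

**Step 2 (the latent law).** In $\mathsf P$ and $\mathsf L$, the model already fits by (7). In $\mathsf F$, set $G=-(L_1^2f+BL_1f)\circ f^{-1}$. Both streams then fit by (8).

In $\mathsf D$, let $v\mapsto Nv+q_0$ be the affine map taking the value $-D^2f(X_i,X_i)$ at $X_i$ for $i\le n+1$. By (9), it does so for $i=n+2$ as well. Define $B$ and $G$ by
$$B\circ f=(N+JC)J^{-1},\qquad G\circ f=q_0+J\nabla V.$$
Then $Q$ vanishes on all $n+2$ streams. ∎

### C.5 Proof of Theorem 4.7

Put $\rho_i(u)=Q(u,X_i(u))$ and $\eta=\varepsilon+h+\Delta t^2$. Below, $c$ denotes constants depending only on $n,C,U$ and $M$.

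**Step 1 (an algebraic bound).** Substitute the actual functions into the identities (13). All generators of $\mathfrak I$ other than the residuals vanish identically, and so do their derivatives. What remains is
$$(\pi\,\Theta[V]\,q)^\ell=\sum_i\sum_{|\alpha|\le r}P_{i\alpha}\cdot\partial^\alpha\rho_i.$$
Here $r\ge1$ is fixed, and the $P_{i\alpha}$ are fixed polynomials in finitely many derivatives of the functions bounded by $M$. Choose $s\ge2r+2$ large enough to include those derivatives. Then
$$|\pi\,\Theta[V]\,q|^\ell\le c\max_i\|\rho_i\|_{C^r},\qquad\|\rho_i\|_{C^{2r}}\le c.$$

**Step 2 (sampling).** Along each clip, the first four derivatives of $f(z(t))$ are bounded by $c$. Taylor's theorem gives $|\rho_i|\le\varepsilon+c\,\Delta t^2$ at the states of interior frames from stream $i$. Since $\rho_i$ is $c$-Lipschitz on the ball, $\|\rho_i\|_{C^0}\le c\,\eta$.

**Step 3 (interpolation).** The Gagliardo–Nirenberg inequality on a ball gives
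$$\|\rho_i\|_{C^r}\le c\,\|\rho_i\|_{C^0}^{1/2}\|\rho_i\|_{C^{2r}}^{1/2}\le c\,\eta^{1/2}.$$
Taking $\ell$-th roots in Step 1 and summing over the coefficients $q$ of $Q$ proves the bound with $\kappa=1/(2\ell)$. ∎
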